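# For bounded objectives on the cube, SOS refutation is barely stronger than certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sum-of-Squares (SOS) method can bound a polynomial $p$ from below in two ways: by certifying $p\ge\theta$, or by refuting the constraint $p\le\theta$. O'Donnell observed that on the Boolean cube the first can be automatized, while the second is stronger and is not obviously automatizable.

I show that the two have nearly the same power. Let $p$ have degree $r$, and suppose $|p|\le1$ has a degree-$e$ certificate on $\{\pm1\}^n$ or on $[-1,1]^n$. If $p\le\theta$ has a degree-$d$ refutation, with coefficients of any size, then $p\ge\theta-\epsilon$ has a certificate of degree $e+d\cdot\mathrm{poly}(r/\epsilon)$, independently of $n$. Polynomial dependence on $1/\epsilon$ is necessary on the Boolean cube. So for fixed $r,e,\epsilon$, refutation can be matched to within $\epsilon$ in time $n^{O(d)}$. Moreover, SOS lower bounds for such objectives survive, with the same losses, when the objective bound is made a hard inequality constraint.

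I also show that degree-$d$ proofs from any number of inequalities can be approximately found in polynomial time, in the same degree, provided that they tolerate some slack. The slack needed is exponentially small on $[-1,1]^n$. On $\{\pm1\}^n$ it is $d$ times the largest coefficient weight on any one variable.

**Keywords and phrases** Sum-of-Squares, automatizability, denominators, semidefinite programming

## 1 Introduction

Let $p$ be a real polynomial in $n$ variables, and say we want a lower bound for it on a cube $\Omega$. Throughout, $\Omega$ is either the *Boolean cube* $\{\pm1\}^n$ or the *solid cube* $[-1,1]^n$. For instance, $p(x)$ might be the fraction of a graph's edges that $x$ leaves uncut, or the fraction of a formula's clauses that $x$ violates.

A polynomial is *SOS of degree $d$* if it is a sum of squares of polynomials of degree at most $d/2$. On the Boolean cube I identify polynomials modulo $x_i^2=1$, and write $f\succeq_d g$ if $f-g$ is SOS of degree $d$. On the solid cube, $f\succeq_d g$ means
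$$f-g=\tau_0+\textstyle\sum_i\tau_i\,(1-x_i^2),$$
where $\tau_0$ is SOS of degree $d$ and the other $\tau_i$ are SOS of degree $d-2$. A *degree-$d$ proof* of $p\ge\theta$ from constraints $q_1,\dots,q_m\ge0$ is a relation
$$p-\theta\ \succeq_d\ \textstyle\sum_j\sigma_jq_j,\qquad \sigma_j\text{ SOS of degree }d-\deg q_j.\tag{1}$$
A *refutation* of the constraints is a proof of $0\ge1$. I always take $d\ge2$ to be even.

Even with no constraints, there are two ways to use this system. We can *certify* the bound by showing $p\succeq_d\theta$. Or we can *refute* the constraint $p\le\theta$, by finding an SOS polynomial $\sigma$ with
$$\sigma\cdot(p-\theta)\ \succeq_d\ 1.\tag{2}$$
The second way allows a denominator, as in Hilbert's 17th problem.

O'Donnell [16] pointed out that proofs of the form (1) may need exponentially many bits, so that the Ellipsoid Algorithm need not find them. He checked that certification on the Boolean cube is safe. He also remarked that this does not cover refutation, which he regarded as the fundamentally stronger technique (see also [17]).

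**Scaling.** Additive errors need a scale. Mine is the assumption
$$\deg p\le r,\qquad -1\preceq_e p\preceq_e1,\tag{3}$$
where $r\ge1$ and $e$ is even. Any weighted average of $r$-ary Boolean predicates satisfies (3) with $e=2r$, since a $0/1$-valued function is its own square. On either cube, (3) also holds with $e=2\lceil r/2\rceil$ if the absolute values of the coefficients of $p$ sum to at most 1. This is because
$$\pm\mu\preceq_{2k}1\quad\text{for every monomial $\mu$ of degree at most }2k.\tag{4}$$
To see (4), split $\mu=\mu_1\mu_2$ into factors of degree at most $k$. Then $2(1\mp\mu)=(\mu_1\mp\mu_2)^2+(1-\mu_1^2)+(1-\mu_2^2)$, and the last two terms telescope into squares times $1-x_i^2$.

**Question 1.** If additive error $\epsilon$ is acceptable, how much does the denominator in (2) help? Can a polynomial-time algorithm match it?

The main result, Theorem 5, says that under (3) a degree-$d$ refutation of $p\le\theta$ implies a certificate of $p\ge\theta-\epsilon$ of degree
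$$e+O\big(d\,r^3\epsilon^{-2}\log(2r/\epsilon)\big).$$
For fixed $r,e,\epsilon$, then, the denominator is worth only a constant factor in the degree, and an $n^{O(d)}$-time algorithm can match it. This holds instance by instance.

**Question 2** (from [16]). With many constraints, what useful conditions guarantee that a proof (1) can be approximately found?

Theorem 11 gives one: the proof should survive a small loosening of the constraints. On the solid cube, exponentially little loosening is enough. On the Boolean cube, each constraint must be loosened by $d$ times the largest coefficient weight on a single variable. This is mild for the global constraints of Max-Cut and Balanced Separator in bounded-degree graphs. It is useless for local constraints such as clauses.

**Earlier work.** Raghavendra and Weitz [18] and Hakoniemi [10] showed that Booleanness alone does not keep proofs or refutations short. On the positive side, [18] and Gribling, Polak and Slot [7] give criteria that need a sufficiently rich set of true solutions, so they do not apply to refutations. The criteria of [5, 4, 14] use algebraic structure or symmetry in the constraints. The results here need neither solutions nor structure.

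Denominators on the Boolean cube were studied by Blekherman, Gouveia and Pfeiffer [3]. Degree bounds valid for all positive polynomials must grow with $n$, by the lower bounds for parity constraints [8]. I know of no earlier dimension-free way to remove a denominator. The nearest analogue I know is the polynomial relation between the rational degree and the degree of a Boolean function [12]. On the dual side, Kothari, O'Donnell and Schramm [11] raised the concern that SOS lower bounds control the objective only in pseudoexpectation, and they repaired this for random CSPs.

## 2 Refutable, hence approximately certifiable

In this section assume (2) and (3), and let $0<\epsilon\le1$. Evaluating (2) at points shows that $\sigma>0$ on $\Omega$ and that $\theta<1$. We may assume $\theta\ge-1$, since otherwise (3) is already the certificate we want. From now on I use only that $\sigma$ is SOS of degree $d$, that it is positive on $\Omega$, and that $\sigma\cdot(p-\theta)\succeq_d0$. In particular, $\sigma$ may be rescaled.

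Set
$$\theta'=\theta-\epsilon/2,\qquad u=1+\frac{p-\theta'}{10},\qquad\gamma=\epsilon/40 .$$
As $p$ ranges over $[-1,1]$, the value of $u$ stays in $[0.8,1.25]$. It suffices to prove
$$u\succeq1-2\gamma.\tag{5}$$

The plan is to replace $\sigma$ by weights that provably lie between $1/\kappa$ and $1$, where $\kappa$ does not depend on $n$. A loss of a factor $\kappa$ becomes negligible if we raise $u$ to a high power and then take a root.

Multiplying an inequality by an SOS polynomial adds the degree of that polynomial to the subscript. I only ever multiply by polynomials whose degrees do not depend on $e$, so $e$ is paid just once. Subscripts that are omitted are totalled at the end.

I also need two standard facts. A *pseudoexpectation* of even degree $D$ is a linear functional $\tilde{\mathbf E}$ with $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}f\ge0$ whenever $f\succeq_D0$.

* By (4), the constant 1 is an interior point of the cone $\{f\succeq_D0\}$. Convex duality therefore gives $\max_{\tilde{\mathbf E}}\tilde{\mathbf E}f=\inf\{c:f\preceq_Dc\}$.
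* If $h(x,z)\succeq_D0$ on $\Omega\times\Omega$, then $\tilde{\mathbf E}_zh\succeq_D0$ on $\Omega$. If $h$ is SOS of degree $D'\le D$, then so is $\tilde{\mathbf E}_zh$. Both statements follow by expanding each square in the monomials of $z$ and factoring the PSD matrices $(\tilde{\mathbf E}\,\mu\mu')$ and $(\tilde{\mathbf E}\,\mu\mu'(1-z_i^2))$.

### 2.1 Three one-variable tools

A univariate polynomial that is nonnegative on $\mathbb R$ is SOS. In particular this applies to Bernoulli's inequality, $(1+s)^K\ge1+Ks$ for even $K$.

By the Markov–Lukács theorem [19, §1.21], a polynomial $\phi$ that is nonnegative on $[-1,1]$ has the form $s_0+s_1\cdot(1+t)+s_2\cdot(1-t)$, with each $s_i$ SOS of degree $O(\deg\phi)$. So (3) gives
$$\phi(p)\succeq_{e+O(r\deg\phi)}0.\tag{6}$$

**Lemma 1 (transfer).** *Let $\mathcal V$ be a finite-dimensional space of continuous functions on a compact interval $J$. Let $\lambda$ be a linear functional with $|\lambda(f)|\le c\max_J|f|$ for all $f\in\mathcal V$. Let $P(t)$ be a polynomial in $x$ whose coefficients, as functions of $t$, lie in $\mathcal V$. If $\pm P(t)\preceq_DW$ for every $t\in J$, then $\pm\lambda(P)\preceq_DcW$.*

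*Proof.* The unit ball of the dual of $\mathcal V$ is the convex hull of the functionals $f\mapsto\pm f(t)$. So $\pm\lambda(P)$ is $c$ times a convex combination of polynomials $\pm P(t)$. ∎

I will combine this with two classical inequalities [6].

* Markov's: $|f'|\le2k^2\max|f|$ on $[0,1]$, for polynomials of degree at most $k$.
* Bernstein's: $|f'|\le k\max|f|$, for trigonometric polynomials of degree at most $k$.

**Lemma 2 (extrapolation).** *Let $0<\delta\le1$ and $t_i=i\delta/d$ for $0\le i\le d$. Let $F(t)$ be a polynomial in $x$ whose coefficients have degree at most $d$ in $t$. If every $F(t_i)$ is SOS of degree $d$, then*
$$F(1)\preceq_d(12/\delta)^d\operatorname{avg}_iF(t_i).$$

*Proof.* Lagrange interpolation gives $F(1)=\sum_i\lambda_iF(t_i)$, where
$$|\lambda_i|\le\frac{(d/\delta)^d}{i!\,(d-i)!}\le(6/\delta)^d.$$
Increase each $\lambda_i$ to this bound, and use $d+1\le2^d$. ∎

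**Lemma 3 (roots).** *Let $v=\phi(p)$, where $\phi$ has degree at most 2 and maps $[-1,1]$ into $[0,2]$. Let $K\ge2$ be even. If $v^K\succeq_D1$, then $v\succeq1$ in degree $\max(D,e)+O(Kr)$.*

*Proof.* We have
$$1+K(1-v)\ \preceq\ (2-v)^K\ \preceq\ (2-v)^Kv^K\ \preceq\ 1.$$
The first step is Bernoulli's inequality. The second multiplies the hypothesis by a square. The third is (6), since $0\le\phi\cdot(2-\phi)\le1$ on $[-1,1]$. ∎

The use of high powers is in the spirit of the reweighting arguments of Barak, Kothari and Steurer [1].

### 2.2 On the solid cube

Let $\tilde{\mathbf E}_z$ be a pseudoexpectation of degree $e+3d$ that maximizes $\tilde{\mathbf E}_z\sigma(z)$. The maximum is positive. After rescaling $\sigma$, duality gives
$$\tilde{\mathbf E}_z\sigma(z)=\tfrac12,\qquad\sigma\preceq_{e+3d}1.\tag{7}$$
Maximizing over pseudoexpectations is what keeps $n$ out of the bounds. The true maximum of $\sigma$ might be much smaller than any provable upper bound.

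Now move $x$ slightly towards $z$, by setting $y_t=(1-t)x+tz$ for $t\in[0,1]$. Substituting $y_t$ preserves each relation $\preceq_D$, because
$$1-(y_t)_i^2=(1-t)(1-x_i^2)+t(1-z_i^2)+t(1-t)(x_i-z_i)^2.$$
So $\pm p(y_t)\preceq_e1$ for all $t\in[0,1]$. Lemma 1 and Markov's inequality then give
$$\pm\big(p(y_t)-p(x)\big)\preceq_e2r^2t.\tag{8}$$

Take $\delta=\epsilon/(4r^2)$ and $\kappa=2(12/\delta)^d$, and define the SOS polynomial
$$W(x)=\operatorname{avg}_i\tilde{\mathbf E}_z\,\sigma(y_{t_i}).$$
By (7) and Lemma 2, we have $1/\kappa\preceq W\preceq1$. From (8) and $\sigma(y_t)(p(y_t)-\theta)\succeq0$, we get $W\cdot(u-1)\succeq0$. Hence for every positive integer $a$,
$$u^{2a}\ \succeq\ Wu^{2a}\ \succeq\ W\cdot\big(1+2a(u-1)\big)\ \succeq\ W\ \succeq\ 1/\kappa.$$
Choose $a=\lceil(\ln\kappa)/\gamma\rceil$ and apply Lemma 3 to $v=\kappa^{1/(2a)}u$. This gives $u\succeq\kappa^{-1/(2a)}\ge1-\gamma$. So (5) holds, in degree $e+O(ar)$.

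### 2.3 Even on the Boolean cube

On the Boolean cube there are no small steps. We can copy a small random set of coordinates from $z$, but the weight $\sigma$ may concentrate on exactly those sets that change $p$ a lot. The next lemma says that this effect amounts to flipping at most $d/2$ bits.

Write $x^U$ for $x$ with the coordinates in $U$ negated. For the rest of Section 2, let
$$\delta=\big(\epsilon/(8r)\big)^2,\qquad\kappa=2(12/\delta)^d.$$

**Lemma 4.** *There are polynomials $w_U$, indexed by the sets $U\subseteq[n]$ with $|U|\le d/2$ and each SOS of degree $3d$, such that in degree $e+3d$,*
$$\frac1\kappa\preceq\sum_Uw_U\preceq1\qquad\text{and}\qquad\sum_Uw_U(x)\,\big(u(x^U)-1\big)\succeq0.$$

*Proof.* Choose $\tilde{\mathbf E}_z$ and rescale $\sigma$ as in (7). Write $\sigma=\sum_jf_j^2$ with $\deg f_j\le d/2$. For $S\subseteq[n]$, let $y_S$ agree with $z$ on $S$ and with $x$ elsewhere.

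If $f$ has degree at most $k$, substituting $(y_S)_i=x_i+\mathbf 1[i\in S](z_i-x_i)$ gives
$$f(y_S)=\sum_{|A|\le k}g_A(x,z)\,\mathbf 1[A\subseteq S],\qquad\deg g_A\le k.\tag{9}$$

Fix $t\in[0,\delta]$ and write $t=\sin^2\alpha$, where $0\le\alpha\le\frac\pi2\sqrt\delta\le\epsilon/(4r)$. Let $\mathbf E_t$ average over a random set $S$ that contains each coordinate independently with probability $t$.

*Step 1: a rotation.* Define vectors $\psi_j$, indexed by subsets of $[n]$ and with polynomial entries, by
$$\psi_j(S)=(\sin\alpha)^{|S|}(\cos\alpha)^{n-|S|}f_j(y_S).$$
Identify subsets with $\{0,1\}^n$, and put
$$R_\beta=\begin{pmatrix}\cos\beta&-\sin\beta\\ \sin\beta&\cos\beta\end{pmatrix}^{\otimes n},\qquad v_j=R_{-\alpha}\psi_j.$$
(For $t>0$, the vector $v_j$ is the $t$-biased Fourier transform of $S\mapsto f_j(y_S)$.)

Each term $A$ of (9) contributes to $\psi_j$ a tensor product whose factor at every $i\notin A$ is $(\cos\alpha,\sin\alpha)$. Rotation by $-\alpha$ takes that factor to $(1,0)$. Hence $v_j(T)=0$ whenever $|T|>d/2$.

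Let $\omega_T=\sum_jv_j(T)^2$, which is SOS of degree $d$. Since $R_\alpha$ is orthogonal,
$$V:=\sum_T\omega_T=\mathbf E_t\,\sigma(y_S).$$

*Step 2: undoing the rotation costs little.* Keep the $v_j$ fixed, and for every real $\beta$ define
$$Q(\beta)=\sum_j\sum_S(R_\beta v_j)(S)^2\,p(y_S).$$
By (3) and orthogonality, $\pm Q(\beta)\preceq_{d+e}V$ for all $\beta$.

Moreover, $Q$ is a trigonometric polynomial in $\beta$ of degree at most $2r$. To see this, expand $p(y_S)$ by (9), and let $\Pi_A$ be the diagonal matrix with entries $\mathbf 1[A\subseteq S]$. Then $R_\beta^\top\Pi_AR_\beta$ is a tensor product in which all but $|A|\le r$ factors are identity matrices. The remaining factors have entries quadratic in $\cos\beta$ and $\sin\beta$.

Lemma 1 and Bernstein's inequality now give $Q(\alpha)\preceq Q(0)+2r\alpha V$. The two values are
$$Q(\alpha)=\mathbf E_t[\sigma(y_S)p(y_S)]\succeq\theta V,\qquad Q(0)=\sum_T\omega_T\,p(y_T).$$
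As $2r\alpha\le\epsilon/2$, we conclude that
$$\sum_{|T|\le d/2}\omega_T\cdot\big(p(y_T)-\theta'\big)\succeq_{d+e}0.\tag{10}$$

*Step 3: removing $z$.* For $U\subseteq T$, let $\chi_{T,U}(x,z)$ be the indicator that, among the coordinates in $T$, the points $x$ and $z$ differ exactly on $U$. It has degree at most $d$ and equals its own square. Also,
$$\textstyle\sum_{U\subseteq T}\chi_{T,U}=1,\qquad\chi_{T,U}\,p(y_T)=\chi_{T,U}\,p(x^U).$$
Let $\omega_T^{(i)}$ be $\omega_T$ for the value $t=t_i$ of Lemma 2, and set
$$w_U=\operatorname{avg}_i\sum_{T\supseteq U,\ |T|\le d/2}\tilde{\mathbf E}_z\big[\omega^{(i)}_T\chi_{T,U}\big].$$
These polynomials are SOS of degree $3d$. Applying $\tilde{\mathbf E}_z$ to (10) and averaging over $i$ gives the second assertion of the lemma.

For the first, note that $\sum_Uw_U=\operatorname{avg}_iF(t_i)$, where $F(t)=\tilde{\mathbf E}_z\mathbf E_t\,\sigma(y_S)$. By (7), we have $F(t)\preceq1$ and $F(1)=\frac12$. By (9), $F$ has degree at most $d$ in $t$. So Lemma 2 gives the lower bound $1/\kappa$. ∎

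### 2.4 Even with influential variables

If flipping a few bits provably changed $p$ very little, we could finish as in Section 2.2. But (3) does not promise that, and the bits that matter may even depend on $x$.

What is true is that a bounded low-degree polynomial cannot be sensitive to many *disjoint* blocks at once. This is the block-sensitivity bound of Nisan and Szegedy [15]. To get disjoint blocks, I apply Lemma 4, fix the variables in $U$, and repeat. The pattern is borrowed from decision-tree constructions such as the one in [2].

Let $a=\lceil(\ln\kappa)/\gamma\rceil$, and let $\ell$ be the least power of 2 with $\ell\ge16r^2/\gamma$.

A *history* of length $i$ is a sequence $h=(U_1,b_1,\dots,U_i,b_i)$. Here the $U_j$ are pairwise disjoint, possibly empty, sets of size at most $d/2$, and $b_j\in\{\pm1\}^{U_j}$. Let $C_h$ be the subcube on which $x_{U_j}=b_j$ for all $j$.

All our assumptions on $p$ and $\sigma$ survive restriction to $C_h$, including $\sigma>0$. So Lemma 4 supplies polynomials $w^h_U$ in the free variables, indexed by sets $U$ of free coordinates. The scale of $\sigma$ may vary enormously between subcubes, but $\kappa$ stays the same. Together with Bernoulli's inequality, the lemma gives
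$$\sum_Uw^h_U\preceq1\qquad\text{and}\qquad\sum_Uw^h_U\,u(x^U)^{2a}\succeq\frac1\kappa\qquad\text{on }C_h.\tag{11}$$

Define $W_\emptyset=1$, and
$$W_{(h,U,b)}=W_h\cdot w^h_U\cdot\mathbf 1[x_U=b],\qquad G_h=\prod_{j\le i}u(x^{U_j})^2.$$
For $h$ of length $i$, the polynomial $W_h$ is SOS of degree $4di$ and vanishes outside $C_h$. So multiplying (11) by $W_h$ gives inequalities on the whole cube:
$$\sum_{U,b}W_{(h,U,b)}\preceq W_h,\qquad\sum_{U,b}W_{(h,U,b)}\,G^a_{(h,U,b)}\succeq\frac1\kappa\,W_hG_h^a.$$
Iterating $\ell$ times, we get
$$\sum_{|h|=\ell}W_h\preceq1,\qquad\sum_{|h|=\ell}W_hG_h^a\succeq\kappa^{-\ell}.\tag{12}$$

It remains to bound $G_h$ from above, for a fixed history of length $\ell$. Flip each block $U_j$ of $x$ independently with probability $t$, and let $P(t)$ be the expected value of $u^2$ at the resulting point. Each monomial of $u^2$ meets at most $2r$ blocks, so $P$ has degree at most $2r$ in $t$. By (6), we have $\pm P(t)\preceq2$ for $t\in[0,1]$. Lemma 1 and Markov's inequality give
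$$\sum_{j=1}^\ell\big(u(x^{U_j})^2-u(x)^2\big)=P'(0)\preceq16r^2.$$
That is, $\operatorname{avg}_ju(x^{U_j})^2\preceq u^2+\gamma$.

For SOS polynomials $A$ and $B$, we have $AB\preceq(\frac{A+B}2)^2$. Also $A\preceq B$ implies $A^k\preceq B^k$, since $B^k-A^k$ is $B-A$ times an SOS polynomial. So Cauchy's doubling proof of the AM–GM inequality is an SOS proof, and
$$G_h\preceq\big(\operatorname{avg}_ju(x^{U_j})^2\big)^\ell\preceq(u^2+\gamma)^\ell.$$
Combining this with (12),
$$\kappa^{-\ell}\ \preceq\ \sum_{|h|=\ell}W_h\cdot(u^2+\gamma)^{a\ell}\ \preceq\ (u^2+\gamma)^{a\ell}.$$
No denominator is left.

Apply Lemma 3 with $K=a\ell$ and $v=\kappa^{1/a}(u^2+\gamma)$. Its range condition holds because $\kappa^{1/a}\le\exp(\gamma)$ and $\gamma\le1/40$. We obtain
$$u^2\succeq\kappa^{-1/a}-\gamma\ge1-2\gamma.$$
A second application, with $K=2$ and $v=u/\sqrt{1-2\gamma}$, gives $u\succeq\sqrt{1-2\gamma}\ge1-2\gamma$. This is (5).

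Each of the $\ell$ rounds leading to (12) adds $O(d+ar)$ to the degree. The remaining steps add $O(a\ell r)$. Finally, $\ell=O(r^2/\epsilon)$ and $d\le a=O(d\epsilon^{-1}\log(2r/\epsilon))$. We have proved the following.

**Theorem 5.** *Let $\Omega$ be the Boolean or the solid cube, let $p$ satisfy (3), and let $0<\epsilon\le1$. If the constraint $p\le\theta$ has a degree-$d$ refutation, then $p\succeq_D\theta-\epsilon$ for*
$$D=e+O\big(d\,r^3\epsilon^{-2}\log(2r/\epsilon)\big).$$
*On the solid cube, $D=e+O(d\,r\,\epsilon^{-1}\log(2r/\epsilon))$ suffices. The implied constants are absolute.*

## 3 Discussion

Certificates that use no constraints besides the cube can be found efficiently, up to exponentially small error. See [16, §4], or Lemma 10 below with $m=0$. So Theorem 5, applied with error $\epsilon/2$, answers the algorithmic half of Question 1.

**Corollary 6.** *Fix $r,e,\epsilon$, and let $p$ and $\theta$ be rational, with $p$ satisfying (3). If $p\le\theta$ has a degree-$d$ refutation, then a rational certificate of $p\ge\theta-\epsilon$ can be found in time polynomial in $n^d$ and the input length.*

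Read in the other direction, the theorem strengthens lower bounds.

**Corollary 7.** *Let $p,d,\epsilon,D$ be as in Theorem 5, with $D$ even. Suppose some degree-$D$ pseudoexpectation gives $p$ a value below $\theta-\epsilon$. Then some degree-$d$ pseudoexpectation satisfies $p\le\theta$ as a constraint. That is, $\tilde{\mathbf E}[f^2\cdot(\theta-p)]\ge0$ whenever $2\deg f\le d-\deg p$.*

*Proof.* By Theorem 5, there is no degree-$d$ refutation of $p\le\theta$. So the polynomials that are provably nonnegative in degree $d$ from this constraint form a convex cone that omits $-1$. Some nonzero linear functional is nonnegative on this cone. It is positive at the interior point 1, so it can be normalized. ∎

This applies to every instance of every Boolean CSP of bounded arity. In comparison, [11] treats random instances, but obtains an equality constraint on the objective.

Theorem 5 also extends to a bounded number of constraints. Their unknown multipliers can all be replaced by one fixed penalty function.

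**Corollary 8.** *Let $q_1,\dots,q_m$ each satisfy (3), and suppose the constraints $q_j\ge-\epsilon$ have a degree-$d$ refutation. Let $b$ be the least integer with $(1+\epsilon)^{2b}\ge3m$, and let $\Phi=\sum_j(1-q_j)^{2b}$. Then $\Phi\succeq2m$ in degree $e+O_{m,r,\epsilon}(d)$.*

This certifies that the system $q_j\ge0$ is infeasible, since $\Phi\le m$ at any solution.

*Proof.* Let $c=2b(1+\epsilon)^{2b-1}$. By convexity, $(1-s)^{2b}\ge3m-c(s+\epsilon)$ for all real $s$. Hence $c(q_j+\epsilon)\succeq3m-\Phi$ for each $j$. Substituting this into the given refutation refutes $\Phi\le3m$ in degree $d+2br$.

By (6), we have $0\preceq\Phi\preceq m4^b$ in degree $e+O(br)$. Now apply Theorem 5 to $\Phi/(m4^b)$, with error $4^{-b}$. ∎

For very small errors, refutation really is stronger. Thus the polynomial dependence on $1/\epsilon$ cannot be avoided.

**Proposition 9.** *For each $n\ge3$ there are $\theta$ and a polynomial $p$ on $\{\pm1\}^n$, satisfying (3) with $r=e=2$, with the following property. The constraint $p\le\theta$ has a degree-6 refutation, but for $\epsilon=1/(400n^2)$, certifying $p\ge\theta-\epsilon$ needs degree $\Omega(\epsilon^{-1/4})$.*

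*Proof.* Let $\xi_i=(1-x_i)/2$, $w=\sum_i\xi_i$ and $f=(w-1)(w-2)$. Both $w$ and $wf=6\sum_{i<j<k}\xi_i\xi_j\xi_k$ are SOS. With $\eta=1/200$,
$$(w+\eta/3)(f+\eta)=wf+\tfrac\eta3(w^2+2+\eta)\ \succeq_6\ \tfrac{2\eta}3.$$
So take $p=f/(2n^2)$ and $\theta=-\eta/(2n^2)$. The absolute values of the coefficients of $p$ sum to at most 1, which gives (3).

A certificate of $p\ge\theta-\epsilon$ writes $f+1/100$ as an SOS. Lee, Prakash, de Wolf and Yuen [13, Theorem 2.6] proved that every SOS polynomial within $1/50$ of $f$ on the Boolean cube has degree $\Omega(\sqrt n)$. ∎

## 4 Automatizing SOS proofs that tolerate some slack

I now turn to Question 2. The number of constraints is arbitrary, and the degree will not increase.

Let $p,q_1,\dots,q_m$ be rational polynomials of degree at most $d$, with each $q_j$ nonconstant. Let $\theta$ and $0<\epsilon<1/2$ be rational. Let $N$ be $(n+1)^d$ plus the length of the input, including $\epsilon$. Call a positive number *moderate* if it lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$.

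For an SOS representation $\sigma$, let $|\sigma|$ be the trace of its Gram matrix in the monomial basis (the multilinear monomials, on the Boolean cube). The following fact is known; its ingredients are in [16, §4] and [18].

**Lemma 10.** *Let $g$ be a rational polynomial of bit length $\mathrm{poly}(N)$. Suppose $g\ge0$ has a degree-$d$ proof (1) in which every $|\sigma_j|\le2^{\mathrm{poly}(N)}$. Then a degree-$d$ proof of $g\ge-\epsilon$ with rational Gram matrices can be found in time $\mathrm{poly}(N)$.*

*Proof.* Consider the uniform measure on $\Omega$. Its moment matrix is positive definite with short rational entries, so its least eigenvalue is moderate. On the solid cube, the same holds after weighting by $1-x_i^2$. Integrating the proof against this measure therefore bounds the traces of the remaining Gram matrices by $2^{\mathrm{poly}(N)}$.

Now allow the identity to fail by a polynomial whose coefficients have absolute values summing to at most $\epsilon$. Adding a small multiple of the identity to each Gram matrix gives the center of a feasible ball of moderate radius. So the Ellipsoid Algorithm [9] finds a rational feasible point. The error polynomial is absorbed into the additive $\epsilon$ by (4). ∎

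On the Boolean cube, write $q=\sum_A\hat q(A)\prod_{i\in A}x_i$, and let
$$L(q)=\max_i\sum_{A\ni i}|\hat q(A)|.$$
Define the *slack* of a polynomial $q$ by
$$s(q)=d\,L(q)\ \text{ on the Boolean cube},\qquad s(q)=\epsilon\ \text{ on the solid cube}.$$

Suppose that $p\ge\theta$ has a proof from the loosened constraints:
$$p-\theta\ \succeq_d\ \textstyle\sum_j\sigma_j\cdot\big(q_j+s(q_j)\big).\tag{13}$$
Let $M=\sum_j|\sigma_j|$, which may be enormous, and let $g=p-\theta+s(p)$.

I claim that there are SOS polynomials $\bar\sigma_j$, of the same degrees as the $\sigma_j$, and a moderate number $c$, such that
$$|\bar\sigma_j|\le NM\qquad\text{and}\qquad g\ \succeq_d\ \textstyle\sum_j\bar\sigma_jq_j+cM.\tag{14}$$
In other words, large multipliers create a proportionally large surplus.

In both cases below, $\sigma_j$ multiplies an inequality of degree $2\lceil\deg q_j/2\rceil$. Since $d$ is even, the product still has degree at most $d$.

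**On the Boolean cube.** Each $\sigma_j$ is a sum of squares of polynomials of degree at most $k=d/2-1$. Let $U$ range over the sets of size at most $k$, and let $B\le N$ be their number.

For any $q$, the coefficients of $q(x^U)-q(x)$ have absolute values summing to at most $(d-2)L(q)$. Substitute $x^U$ into (13), apply (4), and average over $U$. This gives
$$g\ \succeq_d\ \textstyle\sum_j\bar\sigma_j\cdot\big(q_j+2L(q_j)\big),\qquad\bar\sigma_j=\operatorname{avg}_U\sigma_j(x^U).$$
Note that $|\bar\sigma_j|=|\sigma_j|$.

If $\deg f\le k$, then $S\mapsto f(x^S)$ has degree at most $k$ in the indicator vector of $S$. By Möbius inversion, for every $S\subseteq[n]$,
$$f(x^S)=\sum_{A\subseteq S,\ |A|\le k}\ \sum_{U\subseteq A}(-1)^{|A\setminus U|}f(x^U).$$
Each $f(x^U)$ occurs here with total coefficient at most $B$ in absolute value. Cauchy–Schwarz gives $f(x^S)^2\preceq_dB^3\sum_Uf(x^U)^2$, and hence $\sigma_j(x^S)\preceq_dB^4\bar\sigma_j$.

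Averaging over all $S$ turns the left side into the constant $|\sigma_j|$. So (14) holds with $c=2B^{-4}\min_jL(q_j)$.

**On the solid cube.** Let $C\ge1$ bound the sum of the absolute values of the coefficients of each of $p,q_1,\dots,q_m$. Let $\delta=\epsilon/(4d^2C)$. By the argument for (8), replacing $x$ by $y_t$ with $t\le\delta$ provably changes each of these polynomials by at most $\epsilon/2$.

Substitute $y_{t_i}$ into (13), and average over $i$ and over a uniformly random $z\in\Omega$. This gives
$$g\ \succeq_d\ \textstyle\sum_j\bar\sigma_j\cdot(q_j+\epsilon/2),\qquad\bar\sigma_j=\operatorname{avg}_i\mathbf E_z\,\sigma_j(y_{t_i}).$$
For fixed $z$, the substitution does not increase the $\ell_1$ norm of a coefficient vector. So $|\bar\sigma_j|\le N|\sigma_j|$.

Lemma 2 gives $\bar\sigma_j\succeq_d(\delta/12)^d\,\mathbf E_z\sigma_j(z)$. As in Lemma 10, $\mathbf E_z\sigma_j(z)$ is at least a moderate multiple of $|\sigma_j|$. So (14) holds here too.

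**Spending the surplus.** By (4), we have $g\succeq_d-C'$ for some moderate $C'$. If $cM\le C'$, then (14) is already a proof of $g\ge0$ to which Lemma 10 applies.

Otherwise, let $\lambda=C'/(cM)<1$. Then
$$g=\lambda g+(1-\lambda)g\ \succeq_d\ \textstyle\sum_j\lambda\bar\sigma_jq_j+C'-(1-\lambda)C'\ \succeq_d\ \sum_j\lambda\bar\sigma_jq_j.$$
Since $|\lambda\bar\sigma_j|\le NC'/c$, Lemma 10 again applies. This proves the following.

**Theorem 11.** *On either cube, suppose $p\ge\theta$ has a degree-$d$ proof from the loosened constraints $q_j+s(q_j)\ge0$, with coefficients of any size. Then in time $\mathrm{poly}(N)$ one can find a rational degree-$d$ proof of $p\ge\theta-s(p)-\epsilon$ from the constraints $q_j\ge0$. In particular, if the loosened constraints have a degree-$d$ refutation, one can find an exact degree-$d$ refutation of the original constraints.*

For example, in a graph of maximum degree $\Delta$, the number $\mathrm{cut}(x)$ of cut edges has $L\le\Delta/2$. So if degree $d$ refutes $\mathrm{cut}\ge c$, then a degree-$d$ refutation of $\mathrm{cut}\ge c+d\Delta/2$ can be found in time $n^{O(d)}$. For Balanced Separator, the only additional loss is $d$ in the bound on $|\sum_ix_i|$.

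On the solid cube, when the constraints are satisfiable, Theorem 11 is close to the geometric criterion of [7], because the loosened feasible set then contains a small ball. What is new on the solid cube is the unsatisfiable case.

## 5 Conclusion

For a low-degree objective with a certified range, the difference between refuting and certifying can be paid for with a small additive error and a constant factor in the degree. Under that assumption, an algorithm designer may argue by contradiction and ignore the size of the coefficients. Likewise, a lower bound need only control the objective in pseudoexpectation.

Neither theorem says that SOS is automatizable in general. The examples of [16, 18, 10] show that Theorem 11 fails with zero slack. Large families of hard local constraints on the Boolean cube, such as the edge constraints of Independent Set, are not covered.

Two questions remain about Theorem 5. Can the certified range in (3) be replaced by the true range of $p$? And what is the right exponent of $1/\epsilon$ on the Boolean cube? The results here place it between $1/4$ and $2$.
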